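# Selecting One Window or Comparing Several: Separation Rates for the Hall–Hart Test of Regression Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Hall–Hart test compares two regression curves through moving sums over a window that covers a fixed fraction of the data. Procedures that tune it for power examine many window lengths and keep one. We ask what is lost by discarding the others. We assume a common equispaced design of size $n$, normal errors of known variance, a difference function in a Sobolev ball of order $s\ge1$, and window lengths in $[cn,dn]$ with $0<c<d<1$. The best $L_2$ separation rate attainable from the statistic at $m$ lengths chosen in advance is shown to be $n^{-s/(2s+2)}$ for $m\le2$ and $(n\sqrt m)^{-s/(2s+1)}$ for $3\le m\le n^{2/(4s+1)}$. At the upper end this is the minimax rate for the full data. In contrast, no data based choice of a length, used with critical values bounded away from zero, improves on the rate of one window. Comparing three windows therefore gives a faster rate than selecting among all of them.

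**Key Words:** Minimax test; Moving sums; Periodogram; Smoothing parameter.

## 1. INTRODUCTION

Most nonparametric tests for comparing regression functions depend on a smoothing parameter, and in practice several values are tried before one is reported. This article studies the information in the values that are set aside. We test

$$H_0:f=g\quad vs\quad H_1:f\ne g \tag{1}$$

from observations

$$Y_{1j}=f(j/n)+\epsilon_j,\qquad Y_{2j}=g(j/n)+\eta_j,\qquad j=1,\dots,n, \tag{2}$$

with independent errors. Put $D_j=Y_{1j}-Y_{2j}$ and $\mu=f-g$, and read indices modulo $n$. Apart from a variance estimate in the denominator, the statistic of Hall and Hart (1990) with window length $\ell$ is

$$S(\ell)=\frac1{n^2}\sum_{i=1}^n\Big[\sum_{j=i+1}^{i+\ell}D_j\Big]^2. \tag{3}$$

Its distinctive feature is that the fraction $\ell/n$ does not tend to zero.

Kulasekera and Wang (1997), referred to as KW hereafter, choose this fraction from an interval $[c,d]$ by maximizing a presmoothed version of (3). Their simulations examine 50 windows in $[0.2,0.8]$, and the test uses one of them. This raises two questions. How much can any selection rule achieve? And how much could be achieved by a test that kept the values of $S$ at $m$ windows?

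For Sobolev alternatives of order $s$, the minimax $L_2$ separation rate is $n^{-2s/(4s+1)}$ (Ingster 1993). Work on bandwidth choice, such as Horowitz and Spokoiny (2001) and Gao and Gijbels (2008), lets the bandwidth shrink. Tests with a fixed amount of smoothing are known to be slower. The Cramér–von Mises test has rate $n^{-s/(2s+2)}$ (Ermakov 2018), and fixed kernel tests are also suboptimal (Balasubramanian, Li and Yuan 2021). The known remedies shrink the bandwidth or reweight the spectrum of the kernel (Hagrass and Sriperumbudur 2026). Either one replaces the statistic by another.

Closer to our question are the significance trace of Bowman and Azzalini (1997), which displays a test at many bandwidths, and the test of Chatterjee and Bhattacharya (2023), which combines several kernel statistics through a Mahalanobis distance. We know of no earlier determination of the best rate attainable from a given number of such statistics.

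We answer both questions for normal errors of known variance and $s\ge1$. Selection gives the Cramér–von Mises rate and no more. So does every test that is nondecreasing in the values of $S$, and every test based on two windows. With three windows the rate jumps to $n^{-s/(2s+1)}$. It then improves as a power of $m$ until it reaches Ingster's rate, although no window is ever short. The upper and lower bounds match for every $m$, with no logarithmic gap.

Section 2 gives the notation, the tests and the results. Section 3 contains two examples and Section 4 a discussion. The proofs are in the Appendix.

## 2. SEPARATION RATES FOR EACH USE OF THE WINDOWS

We use the following assumptions, with $\|\cdot\|$ denoting the $L_2(0,1)$ norm.

$\mathcal A_1$: The errors in (2) are normal with mean zero, and $Var(D_j)=\gamma^2$ is known. We take $\gamma=1$.

$\mathcal A_2$: The difference $\mu$ lies in $\Sigma=\{\mu:\|\mu\|_{H^s(0,1)}\le L\}$ for fixed $s\ge1$ and $L>0$. It need not be periodic.

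$\mathcal A_3$: Window lengths lie in $\mathcal L_n=\{\ell\in\mathbb Z:cn\le\ell\le dn\}$ for fixed $0<c<d<1$.

Let $\Sigma(\rho)=\{\mu\in\Sigma:\|\mu\|\ge\rho\}$. A class of tests has *separation rate* $r_n$ if the following hold for sequences $\rho_n\to0$.

(a) For each $\alpha\in(0,1)$ the class contains level $\alpha$ tests $\varphi_n$ such that $\inf_{\mu\in\Sigma(\rho_n)}E_\mu\varphi_n\to1$ whenever $\rho_n/r_n\to\infty$.

(b) If $\rho_n/r_n\to0$, then every sequence of tests in the class satisfies $\inf_{\mu\in\Sigma(\rho_n)}E_\mu\varphi_n\le E_0\varphi_n+o(1)$.

### 2.1 SELECTING A WINDOW

Call a test *monotone* if it is a function of $\{S(\ell):\ell\in\mathcal L_n\}$ that is nondecreasing in each argument. Examples are tests based on a maximum or a positively weighted average of standardized statistics, or on the smallest $P$ value.

**Theorem 2.1** *Under $\mathcal A_1$–$\mathcal A_3$, monotone tests have separation rate $n^{-s/(2s+2)}$. The rate is attained by one window depending on $n$ and $s$. It is also attained, without knowledge of $s$, by rejecting for large values of $\max_{\ell\in\mathcal L_n}S(\ell)$.*

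A test with a selected window need not be monotone, since the selection may use the data in any way. It is nevertheless subject to the same barrier.

**Corollary 2.1** *Assume $\mathcal A_1$–$\mathcal A_3$ and let $\rho_n=o(n^{-s/(2s+2)})$. There are $\mu_n\in\Sigma(\rho_n)$ such that the following hold for every data based $\hat\ell\in\mathcal L_n$.*

*(i) For nonrandom critical values $u_n(\ell)$,*
$$P_{\mu_n}[S(\hat\ell)>u_n(\hat\ell)]\le P_0[S(\ell)>u_n(\ell)\text{ for some }\ell\in\mathcal L_n]+o(1).$$

*(ii) If a data based critical value $\hat u$ satisfies $P_{\mu_n}[\hat u\ge u_0]\to1$ for some $u_0>0$, then $\limsup P_{\mu_n}[S(\hat\ell)>\hat u]<1$.*

**Remark 2.1** Under $H_0$, $S(\ell)$ is at least $c^2$ times a $\chi^2_1$ variable. Hence (ii) applies to the nominal critical values of any fixed level. It also covers the form of the statistic used by KW. That form omits one term of the outer sum in (3), which only lowers it, and divides by a consistent variance estimate, which can be absorbed into $\hat u$.

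### 2.2 COMPARING WINDOWS

An *$m$-window test* is any measurable test based on $(S(\ell_1),\dots,S(\ell_m))$. The lengths $\ell_i\in\mathcal L_n$ may depend on $n,m,s$ and $L$, but not on the data. Define

$$m_*=\min\{m,n^{2/(4s+1)}\},\qquad r_{n,m}=\begin{cases}n^{-s/(2s+2)},&m=1,2,\\ (n\sqrt{m_*})^{-s/(2s+1)},&m\ge3.\end{cases}$$

**Theorem 2.2** *Under $\mathcal A_1$–$\mathcal A_3$, for every sequence $m=m_n\ge1$, the $m$-window tests have separation rate $r_{n,m}$.*

For $m\ge3$ the rate is attained as follows. Fix a rational $p_0\in(c,d)$ with odd denominator $q$, and let $\delta=\frac12\min(p_0-c,\,d-p_0)$. Put

$$K_0=(n\sqrt{m_*})^{1/(2s+1)},\qquad b=\lfloor\delta n/K_0\rfloor,\qquad J=\lfloor(m_*-3)/2\rfloor.$$

Use the $2J+3\le m$ windows $\ell_j=\lfloor np_0\rfloor+jb$, $|j|\le J+1$. Since $m_*\le K_0$, they lie in $\mathcal L_n$ for large $n$. Form

$$R_j=\frac{n^2}{2b^2}\big\{S(\ell_{j+1})-2S(\ell_j)+S(\ell_{j-1})\big\},\qquad T=\sum_{|j|\le J}R_j^2. \tag{4}$$

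Reject when $T$ exceeds its upper $\alpha$ point under $H_0$, which can be simulated.

To see why this works, let $U_i=b^{-1}(D_{i+1}+\dots+D_{i+b})$. Then $R_j=\sum_iU_iU_{i+\ell_j}$, so $T$ is a portmanteau statistic in the manner of Box and Pierce (1970), computed from finely smoothed data at long lags. An alternative need not change the mean of $R_j$, since its autocovariance may vanish at all such lags. It does, however, increase the variance of $R_j$, and the odd denominator ensures that this happens at every relevant frequency.

**Remark 2.2** When $\gamma$ is unknown, the test based on $T/\hat\gamma^4$, with $\hat\gamma^2=(2n)^{-1}\sum_{i<n}(D_{i+1}-D_i)^2$, has an exact null distribution and attains the same rate. This is verified in the Appendix. The lower bounds in Theorem 2.2 concern the unstudentized statistics (3).

**Remark 2.3** The main difficulty is the lower bound for $m\ge3$. The statistics are linear in the periodogram, whose exponential ordinates have infinite Fisher information for location. Moreover, the windows may be arbitrarily close together and $m$ may grow. Lemma A.4 gives a total variation bound that is uniform over all choices of windows.

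## 3. EXAMPLES

### 3.1 TWICE DIFFERENTIABLE CURVES

Take $s=2$ and $[c,d]=[0.2,0.8]$, corresponding to the setting of KW. The rates are as follows.

| Use of the windows | Separation rate |
|---|---|
| Monotone test using all windows | $n^{-1/3}$ |
| One or two windows | $n^{-1/3}$ |
| Three windows | $n^{-2/5}$ |
| $3\le m\le n^{2/9}$ windows | $n^{-2/5}m^{-1/5}$ |
| At least $n^{2/9}$ windows, or the full data | $n^{-4/9}$ |

With $p_0=1/3$, the three-window test uses the lengths $\lfloor n/3\rfloor$ and $\lfloor n/3\rfloor\pm b$, where $b\asymp n^{4/5}$. It rejects when the second difference of $S$ is large in absolute value.

### 3.2 A DIFFERENCE THAT SELECTION MISSES

In the same setting let $K=\lfloor n^{1/6}\rfloor$ and

$$\mu_n(x)=n^{-3/8}\sqrt{2/K}\sum_{K<k\le2K}\cos2\pi kx .$$

Then $\mu_n\in\Sigma(n^{-3/8})$ for large $n$, so the three-window test has power tending to one. On the other hand, $n\|\mu_n\|^2/K^2\to0$. The proof of Theorem 2.1 then shows that the power of every monotone test exceeds its size by at most $o(1)$, and that the conclusions of Corollary 2.1 hold for this sequence.

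## 4. CONCLUSION

Within the window range of the Hall–Hart test, selection can provide adaptation to $s$, but not a faster rate than one well placed window. The statistics it discards contain enough information for a minimax test. By Theorem 2.1, using that information requires a test for which a smaller value of $S$ at some window can turn acceptance into rejection.

The results are asymptotic, and we make no claim about the size of the gain in small samples. The spacing in (4) depends on $s$. We have not treated adaptation of that spacing, nonnormal errors, or $m$ windows chosen sequentially in the light of earlier values of $S$.

## 5. Appendix

Below, $n$ is large, and $C$ and $\kappa$ are positive constants that do not depend on $n$, $m$, $\mu$ or the windows. Frequencies range over $-n/2<k\le n/2$. Let

$$Z_k=n^{-1/2}\sum_jD_je^{-2\pi ijk/n},\qquad I_k=|Z_k|^2,\qquad e_k=|E_\mu Z_k|^2.$$

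Under $H_0$ the $I_k$, $k\ge0$, are independent. They are standard exponential, except that $I_0$ and $I_{n/2}$ are $\chi^2_1$. Parseval's identity gives

$$S(\ell)=\sum_kw_k(\ell)I_k,\qquad w_0(\ell)=\frac{\ell^2}{n^2},\qquad w_k(\ell)=\frac{\sin^2(\pi k\ell/n)}{n^2\sin^2(\pi k/n)}\le\frac1{4k^2}\quad(k\neq0). \tag{A1}$$

**Lemma A.1** *If $K\to\infty$, $K\le n/2$ and $\rho_nK^s\to\infty$, then for large $n$ we have $\sum_{|k|\le K}e_k\ge n\|\mu\|^2/2$ for all $\mu\in\Sigma(\rho_n)$.*

*Proof.* The Sobolev interpolation inequality gives $\|\mu'\|\le C\|\mu\|^{1-1/s}=o(K)\|\mu\|$, uniformly on $\Sigma(\rho_n)$. Hence
$$\|\mu\|_\infty^2\le\|\mu\|^2+2\|\mu\|\|\mu'\|=o(K)\|\mu\|^2.$$
Also, $n^{-1}\sum_ke_k=n^{-1}\sum_j\mu(j/n)^2$ differs from $\|\mu\|^2$ by at most $2\|\mu\|\|\mu'\|/n=o(\|\mu\|^2)$.

By summation by parts, $(1-e^{-2\pi ik/n})n^{-1/2}E_\mu Z_k$ is the sum of two terms. The first is a Fourier coefficient of the increments of $\mu$, and the squares of these coefficients sum to at most $\|\mu'\|^2/n^2$. The second is a boundary term of modulus at most $2\|\mu\|_\infty/n$. Since $|1-e^{-2\pi ik/n}|\ge4|k|/n$,
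$$n^{-1}\sum_{|k|>K}e_k\le C\big(\|\mu'\|^2/K^2+\|\mu\|_\infty^2/K\big)=o(\|\mu\|^2).\qquad\square$$

In each lower bound we write $\rho_n=\varepsilon_nr_n$ with $\varepsilon_n\to0$. Increasing $\rho_n$ shrinks $\Sigma(\rho_n)$, so we may assume $\varepsilon_n\ge1/\log n$. We then take

$$K=\big\lceil(\varepsilon_n^{1/2}r_n)^{-1/s}\big\rceil. \tag{A2}$$

Thus $K=o(n)$ and $\rho_nK^s\to0$. In particular, every trigonometric polynomial of degree at most $3K$ and norm at most $2\rho_n$ lies in $\Sigma$ for large $n$.

### Proof of Theorem 2.1

*Upper bound.* Let $K=\lceil n^{1/(2s+2)}\rceil$ and $\ell=\lfloor n\{p_0+1/(2qK)\}\rfloor$. Then $\ell/n-p_0$ lies between $1/(4qK)$ and $1/(2qK)$. For $1\le k\le K$, the distance from $k\ell/n$ to the integers is at least $k/(4qK)$ if $kp_0$ is an integer, and at least $1/(2q)$ otherwise. Hence $w_k(\ell)\ge\kappa/K^2$ for $|k|\le K$.

By Lemma A.1, $\sum_kw_k(\ell)e_k\ge\kappa n\rho_n^2/K^2\to\infty$. Now $S(\ell)^{1/2}$ is a seminorm in the data, and (A1) gives $E_0\max_{\ell'}S(\ell')<2$. So $S(\ell)\to\infty$ in probability, uniformly on $\Sigma(\rho_n)$. The critical values of $S(\ell)$ and of the maximum are at most $2/\alpha$, so both tests have power tending to one.

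*Lower bound.* With $K$ from (A2), take

$$\mu_n(x)=\rho_n\sqrt{2/K}\sum_{K<k\le2K}\cos2\pi kx,\qquad \lambda=\frac{n\rho_n^2}{2K}.$$

Then $\mu_n\in\Sigma(\rho_n)$ and $\lambda/K\le\varepsilon_n^2\to0$. Let $z_k$ and $S_0$ denote $Z_k$ and $S$ computed from the errors alone. Under $\mu_n$ we have $S=S_0+G$, where

$$G(\ell)=2\sum_{K<k\le2K}w_k(\ell)\big(\lambda+2\sqrt\lambda\,\mathrm{Re}\,z_k\big). \tag{A3}$$

By (A1), $\bar G=\max_\ell|G(\ell)|$ satisfies $E\bar G\le(\lambda+2\sqrt\lambda)/(2K)\to0$.

On $\mathcal L_n$ we have $S(\ell)\le S_0(\ell)+w_0(\ell)\bar G/c^2$. The right side is $S_0(\ell)$ with $|z_0|^2$ replaced by $|z_0|^2+\bar G/c^2$. Condition on $\{z_k:k\ne0\}$, which determines $\bar G$. Translation of a density is continuous in $L_1$, so the right side and $S_0$, as vectors indexed by $\ell$, have laws at total variation distance $o(1)$. Hence $E_{\mu_n}\varphi_n\le E_0\varphi_n+o(1)$ for all monotone tests. $\square$

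### Proof of Corollary 2.1

For (i), apply the last inequality to the monotone test that rejects when $S(\ell)>u_n(\ell)$ for some $\ell$.

For (ii), apply it to the test that rejects when $\max_\ell S(\ell)>u_0$. It remains to see that $\liminf P_0[\max_\ell S(\ell)\le u_0]>0$. By (A1), the maximum is at most $I_0+\sum_{k\ne0}I_k/(4k^2)$. For a large fixed $N$, Markov's inequality shows that the terms with $|k|>N$ sum to at most $u_0/2$ with probability at least $1/2$. Independently, the remaining terms sum to at most $u_0/2$ with a fixed positive probability. $\square$

### Proof of Theorem 2.2 for $m\le2$

By passing to subsequences, the cases $m\le2$ and $m\ge3$ may be treated separately. For $m\le2$ the upper bound is contained in Theorem 2.1.

For the lower bound it suffices to consider two lengths $\ell_1<\ell_2$. Put $p_i=\ell_i/n$, and write $F[\ell_1,\ell_2]=\{F(\ell_2)-F(\ell_1)\}/(p_2-p_1)$. Use the same $\mu_n$ as above. We have

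$$n\{w_k(\ell+1)-w_k(\ell)\}=\frac{\sin\{\pi k(2\ell+1)/n\}}{n\sin(\pi k/n)}.$$

For $\ell_1\le\ell<\ell_2$, the partial sums over $k$ of the numerator are bounded, because $(2\ell+1)/(2n)\in[c,d]$. The denominator is increasing in $k$ and is at least $2K$ for $K<k\le 2K$. By Abel summation in (A3), $n\{G(\ell+1)-G(\ell)\}$ has mean $O(\lambda/K)$. Its variance is also $O(\lambda/K)$. Averaging over $\ell$ gives $E|G[\ell_1,\ell_2]|\to0$, uniformly in the windows.

The observed pair is equivalent to $(S(\ell_1),S[\ell_1,\ell_2])$. This vector is a $2\times2$ matrix applied to $(|z_0|^2,|z_1|^2)$, plus terms independent of $(z_0,z_1)$. The matrix has bounded entries and determinant

$$\frac{2p_1^2p_2^2}{n^2\sin^2(\pi/n)}\cdot\frac{h(p_2)-h(p_1)}{p_2-p_1},\qquad h(p)=\frac{\sin^2\pi p}{p^2}.$$

Since $h'<0$ on $[c,d]$, its inverse is uniformly bounded. Given $\{z_k:k\ge2\}$, adding $G$ therefore amounts to translating $(|z_0|^2,|z_1|^2)$ by a vector whose expected length tends to zero. Continuity of translation in $L_1$ proves (b). $\square$

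### Proof of the upper bound in Theorem 2.2 for $m\ge3$

Put $K=n/b\asymp K_0$ and $M=2J+1$. Then $m_*/5\le M\le K_0\le K/2$ and $nr_{n,m}^2=K_0/\sqrt{m_*}$. Taking second differences in (A1) gives

$$R_j=\sum_k\phi_k\cos(2\pi k\ell_j/n)I_k=D'B_jD,\qquad \phi_k=\frac{\sin^2(\pi kb/n)}{b^2\sin^2(\pi k/n)},\quad\phi_0=1.$$

The $B_j$ are symmetric circulant matrices, so they commute. Also $0\le\phi_k\le1$, $\sum_k\phi_k=K$, and $\phi_k\ge4/\pi^2$ for $|k|\le K/2$.

As a function of $2\pi k/n$, $\phi_k$ is a trigonometric polynomial of degree $b-1=o(n)$. Hence $\mathrm{tr}\,B_j=0$. Moreover, $\Gamma_{ij}=2\,\mathrm{tr}(B_iB_j)$ vanishes unless $\ell_i-\ell_j$ or $\ell_i+\ell_j$ is within $2b$ of a multiple of $n$. Each row of $\Gamma$ thus has a bounded number of nonzero entries, each of modulus at most $2K$. It follows that $\|\Gamma\|_{op}\le CK$.

Write $D=\vartheta+\xi$ with $\xi$ standard normal. Then $R=A+N$, where

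$$A_j=\vartheta'B_j\vartheta+2\vartheta'B_j\xi,\qquad N_j=\xi'B_j\xi .$$

Let $a=EA$ and $H=E|A|^2=|a|^2+4\sum_j|B_j\vartheta|^2$. The formulas for normal moments, together with $\sum_jB_j^2\preceq M\,\mathrm{Id}$ and $M\le K$, give

$$Var|N|^2=\sum_{i,j}\big\{2\Gamma_{ij}^2+48\,\mathrm{tr}(B_i^2B_j^2)\big\}\le CMK^2, \tag{A4}$$

$$E(A'N)^2=a'\Gamma a+4\sum_{i,j}\big\{\Gamma_{ij}\,\vartheta'B_iB_j\vartheta+8\,\vartheta'B_i^2B_j^2\vartheta\big\}\le CKH. \tag{A5}$$

By (A4), the critical value of $T$ is at most $E|N|^2+C\sqrt M K$.

Next we bound $H$ from below. For real $\theta$ and $\omega$,

$$\sum_{|j|\le J}\cos^2(\theta+j\omega)\ge\cos^2\theta\sum_{|j|\le J}\cos^2j\omega\ge\frac M{20}\cos^2\theta .$$

The first inequality follows by pairing $j$ with $-j$. The second follows by summing $\cos^2j\omega+\cos^22j\omega\ge7/16$ over $0\le j\le J/2$.

Take $\theta=2\pi k\ell_0/n$ and $\omega=2\pi kb/n$. Since $q$ is odd, $|\cos2\pi kp_0|\ge1/q$ for all $k$. So $\cos^2\theta\ge\kappa$ for $|k|\le K_0$. By Lemma A.1,

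$$H\ge4\sum_ke_k\phi_k^2\sum_{|j|\le J}\cos^2(2\pi k\ell_j/n)\ge\kappa Mn\rho_n^2 .$$

Therefore $H/(\sqrt MK)\ge\kappa(\rho_n/r_{n,m})^2\to\infty$, uniformly on $\Sigma(\rho_n)$.

Finally, rotate the normal vector $A$ so that it has independent coordinates, with means $\bar a_i$ and variances $v_i$. Using $e^{-x}\le(1+2x)^{-1/2}$, we get for $u>0$

$$Ee^{-u|A|^2}=\prod_i\frac{\exp\{-u\bar a_i^2/(1+2uv_i)\}}{(1+2uv_i)^{1/2}}\le\prod_i\{1+2u(v_i+\bar a_i^2)\}^{-1/2}\le(1+2uH)^{-1/2}.$$

Taking $u=1/z$ gives $P[|A|^2\le z]\le2\sqrt{z/H}$.

Choose $z=H^{3/4}(\sqrt MK)^{1/4}$. Then $z/H\to0$, while $z/(\sqrt MK)$ and $z/\sqrt{KH}$ tend to infinity. By (A4), (A5) and Chebyshev's inequality,

$$T=|A|^2+2A'N+|N|^2\ge E|N|^2+z/2$$

with probability tending to one, uniformly on $\Sigma(\rho_n)$. This proves (a).

For Remark 2.2, note that $\hat\gamma^2/\gamma^2=1+O_P(n^{-1/2})$ uniformly on $\Sigma$. Also $E|N|^2\le2MK$ and $M\le n^{2/5}$. Studentizing therefore changes the term $E|N|^2$ by $o_P(\sqrt MK)$ under both hypotheses, and the argument is unaffected. $\square$

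### Three lemmas for the lower bound

The first lemma writes the exponential law as a mixture of smooth laws that all have mean one.

**Lemma A.2** *A standard exponential variable $x$ can be defined jointly with a label $\tau\in\{1,2,\dots\}$ as follows. Given $\tau=i$, $x$ has a compactly supported $C^1$ density with mean $1$ and finite Fisher information $\mathcal J_i$ for location, and $|x-1|\le2i+1$. Moreover, $E\tau^2<\infty$ and $E\mathcal J_\tau^{1/8}<\infty$.*

*Proof.* Let $y(x)=x-\log x\ge1$. Let $\eta(u)=\cos(\pi u/2)$ for $|u|\le1$ and $\eta(u)=0$ otherwise. Set $P[\tau=i\mid x]=\eta(y(x)-i)^2$. These probabilities sum to one. With $\pi_i=P[\tau=i]$, the conditional density of $x$ is $\pi_i^{-1}e^{-x}\eta(y-i)^2$.

We have $(x-1)e^{-x}=y'e^{-y}$, and $y\to\infty$ at both ends of $(0,\infty)$. Hence $\int(x-1)e^{-x}\eta(y-i)^2dx=0$, so the conditional mean is $1$.

On the support, $y\le i+1$, so $e^{-i-1}\le x\le2(i+1)$. Thus $|y'|\le Ce^i$ there, and

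$$\pi_i\mathcal J_i=4\int\big[\{e^{-x/2}\eta(y-i)\}'\big]^2dx\le Ce^{2i}.$$

Since $Ee^{y(x)/2}<\infty$, we have $\pi_i\le Ce^{-i/2}$. Therefore $E\tau^2<\infty$ and $E\mathcal J_\tau^{1/8}=\sum_i\pi_i^{7/8}(\pi_i\mathcal J_i)^{1/8}<\infty$. $\square$

The next lemma bounds a leverage score under random weights. Its first step combines the leave-one-out sampling argument of Cohen et al. (2015) with translation invariance. Bounds for exponential sums under deterministic weights are given by Erdélyi, Musco and Musco (2020). We use the convention $0/0=0$.

**Lemma A.3** *Let $V$ be a translation invariant linear space of real sequences on $\mathbb Z$ with $\dim V\le v$, and let $K\ge2^{11}v$ be an integer. Let $W_j$ be i.i.d. and positive, with $\omega_0=EW_0^{-1/8}<\infty$. Then*
$$h_k=\sup_{f\in V}\frac{f(k)^2}{\sum_{0<|j-k|\le K}W_jf(j)^2}\qquad\text{satisfies}\qquad Eh_k\le2^{11}\omega_0^8\,v/K .$$

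*Proof.* For a finite set $B$, let $h(k,B)=\sup_{f\in V}f(k)^2/\sum_{j\in B\setminus\{k\}}f(j)^2$. For $k\in B$, the numbers $h(k,B)/\{1+h(k,B)\}$, with value $1$ when $h=\infty$, are the diagonal entries of the orthogonal projection onto the restriction of $V$ to $B$. Their sum is therefore at most $v$.

Let $B$ contain each point of $\{1,\dots,K\}$ independently with probability $1/2$. Since $h(k,B)$ is independent of the event $k\in B$,
$$\sum_{k=1}^KE\frac{h(k,B)}{1+h(k,B)}\le2v .$$
Now let $B_1,B_2,\dots$ be independent random subsets of $\{-K,\dots,K\}$ of the same kind. Enlarging a set decreases $h$, and $V$ is translation invariant. So each term of the last sum is at least $E[h(0,B_1)/\{1+h(0,B_1)\}]$. It follows that

$$E\min\{h(0,B_1),1\}\le\varepsilon:=4v/K\le2^{-9}. \tag{A6}$$

Put $t_r=(2^r\omega_0)^8$ and $r_j=\min\{r:j\in B_r\}$. Markov's inequality gives $P[1/W_j>t_r]\le2^{-r}=P[r_j>r]$. Thus $1/W_j$ is stochastically smaller than $t_{r_j}$, and we may couple the variables so that $W_j\ge1/t_{r_j}$ for all $|j|\le K$. Then $h_0\le t_r\,h(0,B_r)$ for every $r$.

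Use the first $r$ for which $h(0,B_r)\le1$. By (A6) and independence,
$$Eh_0\le\sum_{r\ge1}t_r\,\varepsilon^{r-1}\varepsilon=\omega_0^8\sum_{r\ge1}(2^8\varepsilon)^r\le2^9\omega_0^8\,\varepsilon .$$
The same bound holds for every $k$ by translation invariance. $\square$

In the third lemma, the weighted projection is the one that appears in Fisher information inequalities for linear maps (Zamir 1998).

**Lemma A.4** *Let $V,v,K$ be as in Lemma A.3. For $K\le k\le4K$, let $a_k=\beta_k(f_1(k),\dots,f_m(k))'$, where $f_i\in V$ and $0<\max\beta_k\le16\min\beta_k$. Let $\lambda_k\in[0,\bar\lambda]$ vanish unless $2K\le k\le3K$, and let the $x_k$ be independent standard exponentials. Then the total variation distance between the laws of*
$$\sum_ka_kx_k\qquad\text{and}\qquad\sum_ka_k\{x_k+\lambda_k(x_k-1)\}$$
*is at most $C\bar\lambda\sqrt v$, where $C$ is an absolute constant.*

*Proof.* We work in the span of the $a_k$. Attach independent labels $\tau_k$ by Lemma A.2, and condition on them. Put $X_k=x_k-1$ and $W_k=1/\mathcal J_{\tau_k}$. Let $\sigma_k$ be minus the logarithmic derivative of the conditional density, evaluated at $x_k$. Conditionally on the labels,

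$$EX_k=E\sigma_k=0,\qquad E\sigma_kX_k=1,\qquad E\sigma_k^2=1/W_k,\qquad|X_k|\le2\tau_k+1 .$$

For $0\le u\le1$ define

$$\tilde a_k=(1+u\lambda_k)a_k,\qquad \Omega=\sum_jW_j\tilde a_j\tilde a_j',\qquad c_{jk}=\lambda_kW_j\,\tilde a_j'\Omega^{-1}a_k .$$

Then $\sum_jc_{jk}\tilde a_j=\lambda_ka_k$. Let $\Phi=\varphi(\sum_k\tilde a_kX_k)$, where $\varphi$ is smooth and compactly supported with $|\varphi|\le1$. Integration by parts gives

$$\frac d{du}E[\Phi\mid\tau]=E\Big[\sum_{j,k}c_{jk}X_k\frac{\partial\Phi}{\partial X_j}\,\Big|\,\tau\Big]=E[\Phi\,\Xi\mid\tau],\qquad\Xi=\sum_{j,k}c_{jk}\big(\sigma_jX_k-\mathbf 1_{\{j=k\}}\big).$$

The terms of $\Xi$ are centered. Two distinct terms are uncorrelated unless their indices are $(j,k)$ and $(k,j)$. Consequently

$$E[\Xi^2\mid\tau]\le2\sum_k(2\tau_k+1)^2\sum_j\frac{c_{jk}^2}{W_j}=2\sum_k(2\tau_k+1)^2\lambda_k^2\,a_k'\Omega^{-1}a_k .$$

For any vector $z$ there is $f\in V$ with $z'a_j=\beta_jf(j)$ for all $j$. Hence, for $2K\le k\le3K$,

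$$a_k'\Omega^{-1}a_k=\sup_z\frac{(z'a_k)^2}{\sum_jW_j(z'\tilde a_j)^2}\le256\,h_k .$$

The variable $h_k$ is independent of $\tau_k$. Lemmas A.2 and A.3 therefore give $E\Xi^2\le C\bar\lambda^2(K+1)v/K$. Integrating over $u$ and taking the supremum over $\varphi$ proves the lemma. $\square$

### Proof of the lower bound in Theorem 2.2 for $m\ge3$

Take $K$ from (A2) with $r_n=r_{n,m}$, so that $K_0=o(K)$. Fix a smooth $\psi\ge0$, supported in $[2,3]$ and not identically zero. Put

$$\lambda_k=t\,\psi(|k|/K)\,\{n\sin(\pi k/n)/K\}^2 .$$

With independent standard normal $\zeta_k,\zeta_k'$, draw

$$\mu(x)=\sum_{k\ge1}(2\lambda_k/n)^{1/2}\big(\zeta_k\cos2\pi kx+\zeta_k'\sin2\pi kx\big).$$

Choose $t$ so that $E\|\mu\|^2=2\rho_n^2$. Then $t\asymp n\rho_n^2/K$ and $\max_k\lambda_k\le Ct$, and

$$t\sqrt{m_*}\le C\varepsilon_n^2K_0/K\to0. \tag{A7}$$

By Chebyshev's inequality, $\|\mu\|^2/\rho_n^2\to2$ in probability. So $\mu\in\Sigma(\rho_n)$ with probability tending to one. It therefore suffices to show that the laws of $(S(\ell_1),\dots,S(\ell_m))$ under $H_0$ and under this mixture are at total variation distance $o(1)$.

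Under the mixture, the periodogram has the law of $\{(1+\lambda_k)x_k\}$, where $\{x_k\}$ is a null periodogram.

If $m\ge n^{2/(4s+1)}$, then $m_*=K_0$. The Kullback–Leibler divergence between the two periodograms is $O(t^2K)=O(\varepsilon_n^4K_0/K)\to0$. This is the classical bound for the full data. From now on we may assume $m=m_*\le K_0=o(K)$.

*Removing the mean shift.* The mixture adds $F_0(\ell/n)$ to the mean of $S(\ell)$, where

$$F_0(p)=\frac t{K^2}\sum_{k\ge1}\psi(k/K)(1-\cos2\pi kp).$$

Fix a smooth, even, 1-periodic function $\chi$ that equals $1$ on $[c,d]$ and vanishes near the integers. Put $F=\chi F_0$. By Poisson summation, $\sum_k\psi(k/K)\cos2\pi kp$ and its first four derivatives are $O(1)$ on the support of $\chi$. Hence $\|F^{(4)}\|_\infty\le Ct/K$.

Expand $F(\ell/n)=\sum_k\hat F_k\cos(2\pi k\ell/n)$, with $\hat F_k=\hat F_{-k}$. Taking fourth differences gives $|\hat F_k|\le C(t/K)\{n\sin(\pi k/n)\}^{-4}$ for $k\ne0$. Also $\sum_k\hat F_k=F(0)=0$. Therefore the numbers $\nu_k=-2n^2\sin^2(\pi k/n)\hat F_k$ satisfy

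$$\sum_k\nu_kw_k(\ell)=F_0(\ell/n)\quad(\ell\in\mathcal L_n),\qquad\nu_0=0,\qquad|\nu_k|\le\frac{Ct}{Kk^2}\quad(k\neq0).$$

Under the mixture we may thus write, simultaneously for all $\ell\in\mathcal L_n$,

$$S(\ell)=\sum_kw_k(\ell)\{x_k+\lambda_k(x_k-1)+\nu_k\}.$$

Translating an exponential variable of scale at least one by $\nu$ changes its law by at most $|\nu|$ in total variation. For a $\chi_1^2$ variable the change is at most $C|\nu|^{1/2}$. Deleting the $\nu_k$ therefore costs at most
$$\sum_{0<k<n/2}|\nu_k|+C|\nu_{n/2}|^{1/2}=o(1),$$
where the last term is present only for even $n$.

*Removing the fluctuation.* Let $V$ be the span of the sequences $1$, $\cos(2\pi k\ell_i/n)$ and $\sin(2\pi k\ell_i/n)$, $i=1,\dots,m$. It is translation invariant and has dimension at most $2m+1=o(K)$. For $K\le k\le4K$, the vectors $a_k=2(w_k(\ell_1),\dots,w_k(\ell_m))'$ have the form required in Lemma A.4, with

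$$\beta_k=\{n\sin(\pi k/n)\}^{-2},\qquad f_i(k)=1-\cos(2\pi k\ell_i/n).$$

The remaining frequencies add an independent vector that has the same law under both hypotheses. By Lemma A.4 and (A7), the total variation distance is at most $Ct\sqrt m+o(1)\to0$, uniformly in the windows. This proves (b). $\square$
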